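# Constant-Factor Time to Quota on Undirected Networks without Knowing the Propagation Probability

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A peer-led health intervention trains a few people per session and relies on them to pass a message through a social network. The provider wants to know how soon a required number of people can be reached. This depends on the probability $p$ that a conversation transmits the message, which the provider cannot measure. Existing guarantees give up a fraction of the coverage or use logarithmically many times more peer leaders.

This paper introduces PACE, a randomized polynomial-time algorithm that takes an undirected network, a session size and a quota, and outputs one training schedule. Assume that invited leaders attend and that every tie transmits with probability $p$ in each round. Then, *for every $p$ simultaneously*, the expected time to meet the quota exactly is within an absolute (very large) constant of the best schedule fixed in advance with knowledge of $p$. The same holds for all quotas simultaneously when $p$ is known. When neither is known, the best worst-case factor is $\Theta(\log n/\log\log n)$. On directed networks a constant factor is NP-hard to achieve. The main tool is a packing lemma for rare isolation events in first-passage percolation on arbitrary undirected graphs.

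## KEYWORDS

Influence maximization; parameter robustness; first-passage percolation; graph burning

## 1 INTRODUCTION

Wilder et al. [21] deployed influence maximization to spread HIV awareness among homeless youth. Their model has two features taken from the field. Peer leaders are trained in a sequence of small sessions, and an informed person keeps trying to inform each friend in every round. Both seeds and transmissions are therefore paid for in the same currency, which is time.

One obstacle they identify is that the propagation probability $p$ is unknown. Their agent, CHANGE, searches for a nominal value of $p$ whose plan also does well under other values. This works on the two networks they examine, but it has no guarantee. Their approximation theorem assumes that $p$ is known and promises a fraction $(e-1)/(2e-1)$ of the optimal expected reach. A provider who must reach 80% of a population, or all of it, learns little from such a bound.

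We ask whether the loss can be paid in time instead of in people. Given a quota $Q$, is there an efficiently computable schedule that informs $Q$ people within a constant multiple of the optimal expected time, whatever $p$ is? Standard tools do not settle this even for known $p$. The probability of meeting a quota is not submodular [23], and greedy covering loses a logarithmic factor [11]. Moreover, the last people to be informed are missed because of rare events at many different scales of probability. *We show that the answer is yes on every undirected network.*

**Overview of contributions:** Throughout, the network is known, invited leaders attend, and schedules do not observe the spread.

First, we present PACE (Parameter-Agnostic Coverage schEdule), which is an $O(1)$-approximation to the expected time to quota for all $p$ at once (Theorem 4.1). It rests on a result for arbitrary independent edge delays (Theorem 4.2). If $k$ seeds are likely to reach $Q$ nodes by time $t$, we find $O(k)$ seeds that are likely to reach $Q$ nodes by time $4t$, given $O(1)$ independent tries on each edge.

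Second, we show that for *expected* influence, extra seeds are almost unnecessary (Theorem 5.1). With $(1+\varepsilon)k+2$ seeds, deadline $2t$ and $\mathrm{poly}(1/\varepsilon)$ tries per edge, we match the optimum up to an additive error that affects only the running time.

Third, we determine what the planner must know. Either $p$ or $Q$ suffices for a constant factor, while knowing neither costs $\Theta(\log n/\log\log n)$ in the worst case (Theorems 4.1 and 6.1). On directed networks a logarithmic factor is unavoidable in polynomial time unless P = NP (Proposition 6.2).

## 2 RELATED WORK

Kempe et al. [14] gave the greedy $(1-1/e)$-approximation for influence maximization. On undirected networks the ratio is slightly better [15], but the problem remains APX-hard [19]. Robust formulations [13, 22] optimize the worst ratio over a set of parameters, which need not be a constant.

The closest formulations are those of Goyal et al. [11] and Zhang et al. [23]. Goyal et al. minimize the time needed for expected coverage $Q$. They obtain coverage $Q-\eta$ with $1+\ln(Q/\eta)$ times the seeds, and prove logarithmic hardness on directed graphs. Zhang et al. minimize the number of seeds that meet a quota with a given probability. Their guarantee has a logarithmic factor and an additive term that depends on how concentrated the cascade is. Our bounds have neither. In exchange, they require undirected ties and allow a constant factor more time.

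For $p=1$ and $Q=n$, our problem is graph burning [2], up to one round. Burning has constant-factor approximations [1, 16, 17] and is APX-hard [17]. For $p=1$ and general $Q$, the underlying problem is $k$-center with outliers [5, 6]. These algorithms use a fixed metric. With random spread, a node can be reached reliably by many seeds together while being close to none of them. This also distinguishes our problem from clustering in uncertain graphs [4], which assigns each node to a single center.

We borrow several techniques. Lemma 4.3 is a product-space inequality proved by Talagrand's induction method [20], and we do not claim it as new. The count in Lemma 4.4 recalls the isolating cuts of Dahlhaus et al. [8]. Algorithm 1 uses iterative reweighting [3, 7]. Algorithm 2 is a multiscale version of sampling among far points [9]. Section 5 uses the filtering step of [5, 12], and the schedule is assembled by standard doubling.

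## 3 PROBLEM DESCRIPTION

**Influence:** The network is an undirected graph $G=(V,E)$ with $n\ge2$ nodes. In each round, up to $K$ nodes are first trained and become informed. Each edge then opens independently with probability $p$, and information crosses the open edges by one hop. This is the model of [21] with full attendance.

**Interventions:** A *schedule* specifies whom to train in each round, independently of the transmissions. An ordering of $V$ gives a schedule by training $K$ nodes at a time. For $1\le Q\le n$, let $\tau_Q$ be the first round after which at least $Q$ nodes are informed. Let $\mathrm{OPT}(p,Q)$ be the minimum of $\mathbb E[\tau_Q]$ over all schedules.

**Delays:** Most of the analysis holds in a more general model. Each edge has an independent delay in $\{0,1,2,\dots\}\cup\{\infty\}$, drawn from its own efficiently samplable distribution. Distances are shortest-path distances. In the *$R$-fold model*, each delay is the minimum of $R$ independent copies, so paths found in different copies can be concatenated. Let $B^R_s(S)$ be the set of nodes within distance $s$ of $S$ in the $R$-fold model. When a deadline $t$ is fixed, write $B(S)=B^1_t(S)$.

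The process above has geometric delays: the set informed by $S$ in $s$ rounds is distributed as $B^1_s(S)$. The minimum of $R$ copies of a geometric delay $\ell$ is distributed as $\lceil \ell/R\rceil$. Hence

$$B^R_s(S)\text{ is stochastically contained in }B^1_{Rs}(S)\quad\text{for geometric delays.}\tag{1}$$

The classical undirected independent cascade has delay $0$ with probability $p_e$ and $\infty$ otherwise. Its $R$-fold model has edge probabilities $1-(1-p_e)^R\le Rp_e$.

**Estimation:** Probabilities are estimated by simulation. A *test* $[\alpha,\beta]$ passes if the probability is at least $\beta$ and fails if it is below $\alpha$. All our gaps $\beta-\alpha$ are inverse polynomial. We analyze the algorithms as though every estimate were within its tolerance. By Hoeffding's inequality, polynomially many samples make the real run agree with this idealized run except with probability $2^{-n}$. All algorithmic guarantees hold with probability $1-2^{-\Omega(n)}$ over the algorithm's coins.

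## 4 PACE: ONE SCHEDULE FOR EVERY PROPAGATION PROBABILITY

Our main result is the following.

**THEOREM 4.1.** *There are randomized polynomial-time algorithms that, given an undirected graph and a session size $K$, output an ordering of $V$ with these guarantees.*

*(a) Given $Q$: $\ \mathbb E[\tau_Q]=O(\mathrm{OPT}(p,Q))$ for all $p\in[0,1]$.*

*(b) Given $p$: $\ \mathbb E[\tau_Q]=O(\mathrm{OPT}(p,Q))$ for all $Q$.*

*(c) Given neither: $\ \mathbb E[\tau_Q]=O(\log n/\log\log n)\cdot\mathrm{OPT}(p,Q)$ for all $p$ and $Q$.*

*The implied constants are absolute.*

It follows from a statement about a single seed set.

**THEOREM 4.2.** *There are an absolute constant $C$ and a randomized polynomial-time algorithm with the following property. Given an undirected graph with independent delays and integers $t,k,Q$, it either reports failure or returns $S$ with*
$$|S|\le Ck\qquad\text{and}\qquad \Pr\big[|B^C_{4t}(S)|\ge Q\big]\ge 1/2 .$$
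*It does not report failure if some $O$ with $|O|\le k$ has $\Pr[|B(O)|\ge Q]\ge3/4$.*

The algorithm picks a *core* $Z$ of nodes that it will try to reach in full. It then arranges to miss far fewer core nodes than $O$ does, and collects the rest of the quota outside the core. We start with the structural fact that keeps the number of seeds at $O(k)$.

### 4.1 Packing hard-to-reach nodes

For $N\subseteq V$, define the *risk* of a node $u$ as
$$\psi_N(u)=\Pr\big[u\notin B^6_{2t}(N)\big].$$
Risk can only decrease as $N$ grows. We will show that if many nodes are each at risk relative to their predecessors, then no small seed set reaches them all reliably. The risks may be very small and very unequal.

**Tokens:** In this subsection, delays above $2t$ may be replaced by $\infty$. The delay $\ell$ of an edge then has finite support $s_1<\dots<s_b$. For each $i<b$, give the edge several *tokens* labeled $s_i$. Each is present independently with some probability $a\le1/8$, chosen so that at least one is present with probability $\Pr[\ell=s_i\mid \ell\ge s_i]$. The value of $a$ may depend on the token.

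A set of tokens assigns to each edge its smallest present label, or $s_b$ if none is present. Deleting tokens can only increase distances. Inclusion probabilities $a$ give the base model. Inclusion probabilities $1-(1-a)^6\ge4a$ give the 6-fold model.

Let $X$ and $X'$ contain each token independently with probability $2a$ and $4a$, respectively. The first lemma turns a rare event for $X'$ into a small deletion from a typical $X$.

**LEMMA 4.3.** *Let $\mathcal D$ be a nonempty family of token sets that is closed under taking subsets. Let $\delta(X)$ be the least number of tokens whose deletion puts $X$ in $\mathcal D$. Then $\mathbb E[2^{\delta(X)}]\le1/\Pr[X'\in\mathcal D]$.*

PROOF. We induct on the number of tokens; with no tokens the claim is trivial. Fix a token, with probability $\alpha$ in $X$ and $2\alpha$ in $X'$. Let $\mathcal D_0\supseteq\mathcal D_1$ be the sections of $\mathcal D$ in which it is absent and present. Let $g_0\ge g_1$ be their probabilities under the rest of $X'$, and let $\delta_0,\delta_1$ be their deletion distances. Note that $g_0>0$.

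If the token is absent from $X$, then $\delta=\delta_0$. Otherwise $\delta\le\min(\delta_1,1+\delta_0)$. Put $z=1-g_1/g_0$. By induction,
$$\mathbb E[2^\delta]\le\frac{1-\alpha+\alpha\min\{1/(1-z),\,2\}}{g_0}\le\frac{1+2\alpha z}{g_0}\le\frac1{g_0(1-2\alpha z)} .$$
The last denominator is $(1-2\alpha)g_0+2\alpha g_1=\Pr[X'\in\mathcal D]$. ∎

**LEMMA 4.4.** *Let $\theta>0$ and $L_1\ge\dots\ge L_m>0$. Suppose that nodes $u_1,\dots,u_m$ satisfy*
$$\psi_{\{u_1,\dots,u_{i-1}\}}(u_i)\ge2^{-\theta L_i}\quad\text{for all }i.\tag{2}$$
*Then there are pairwise disjoint sets $U_i\subseteq V$ and token sets $H_i\subseteq X$, determined by $X$, such that:*

*(a) $U_i$ is the ball of radius $t$ around $u_i$ under $X\setminus H_i$;*

*(b) each token lies in at most two of the $H_i$, and $\mathbb E\sum_i|H_i|/L_i\le2\theta m$.*

PROOF. Let $\mathcal D_i$ be the family of token sets under which $u_i$ is at distance more than $2t$ from every earlier $u_j$. Since $X'$ is stochastically contained in the 6-fold token set, $\Pr[X'\in\mathcal D_i]\ge2^{-\theta L_i}$. Choose a smallest $F_i\subseteq X$ with $X\setminus F_i\in\mathcal D_i$. Lemma 4.3 and Jensen's inequality give $\mathbb E|F_i|\le\theta L_i$.

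Let $X_i=X\setminus\bigcup_{j\ge i}F_j$, and let $U_i$ be the ball of radius $t$ around $u_i$ under $X_i$. For $j<i$ we have $X_j\subseteq X_i\subseteq X\setminus F_i$. A common node of $U_i$ and $U_j$ would put $u_i$ within $2t$ of $u_j$ under $X\setminus F_i$. So the $U_i$ are disjoint.

Let $H_i$ consist of the tokens of $\bigcup_{j\ge i}F_j$ on edges with an endpoint in $U_i$. These edges have the same delays under $X\setminus H_i$ as under $X_i$. By induction along the path, any path from $u_i$ of length at most $t$ under $X\setminus H_i$ stays in $U_i$. Since $X_i\subseteq X\setminus H_i$, this proves (a).

An edge touches at most two of the disjoint sets $U_i$, so each token lies in at most two of the $H_i$. Using $L_i\ge L_j$ for $i\le j$,
$$\sum_i\frac{|H_i|}{L_i}\le\sum_j\sum_{i\le j}\frac{|H_i\cap F_j|}{L_i}\le2\sum_j\frac{|F_j|}{L_j}.$$
Taking expectations proves (b). ∎

The order of the $L_i$ is what avoids a loss for each scale of risk: a node is never charged for the deletions made for a node with larger $L_i$.

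To return to the base model, *thin* $X$ by keeping each token with probability $1/2$. Let $\mathcal E_i$ be the event that no token of $H_i$ is kept. Then

$$\Pr[\mathcal E_i\mid X]=2^{-|H_i|},\qquad\text{and}\qquad B(u_i)\subseteq U_i\ \text{ on }\mathcal E_i.\tag{3}$$

For the rest of Section 4, set $J=\lceil\log_2(4k)\rceil$ and $m=400\cdot2^J\le3200k$.

**LEMMA 4.5 (packing).** *Suppose that (2) holds with $\theta=1/100$ and $J\ge L_1\ge\dots\ge L_m>0$. Then every $O$ with $|O|\le k$ satisfies*
$$\Pr\Big[\sum_{i}2^{L_i}\,\mathbf 1[u_i\notin B(O)]\ge m/4\Big]\ge3/4 .$$

PROOF. Call $i$ *good* if $|H_i|\le L_i$ and $U_i\cap O=\emptyset$. By Lemma 4.4(b) and Markov's inequality, with probability at least $0.92$ at most $m/4$ indices violate the first condition. At most $k\le m/4$ violate the second. Condition on an $X$ with at least $m/2$ good indices.

Let $W_i=2^{|H_i|}\mathbf 1[\mathcal E_i]$ and $W=\sum_{i\text{ good}}W_i$. By (3), $W$ is at most the sum in the statement, and $\mathbb E W\ge m/2$. Also
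$$\mathrm{Cov}(W_i,W_j)=2^{|H_i\cap H_j|}-1 .$$
For fixed $i$, the sets $H_i\cap H_j$ with $j\ne i$ are disjoint. Since $y\mapsto2^y-1$ is superadditive, $\sum_j\mathrm{Cov}(W_i,W_j)\le2\cdot2^{|H_i|}$. Hence $\mathrm{Var}\,W\le2m2^J$. Chebyshev's inequality gives $\Pr[W<m/4]\le32\cdot2^J/m=0.08$. ∎

### 4.2 Choosing the core

In Sections 4.2–4.4, fix a set $O$ as in Theorem 4.2. It is used only in the analysis.

Given a distribution $\mu$ on $V$, a *lottery* draws $10k$ independent seeds from $\mu$. Let $A$ be the set they reach by time $t$ in the base model. It is random through both the seeds and the delays. Let $\gamma=10^{-9}$.

Algorithm 1 defines the core as the nodes that the lottery reaches with probability about $\gamma$ or more. It adjusts $\mu$ until the lottery also supplies a constant share of the remaining quota.

```
Algorithm 1  Core selection
1: w(v) = 1 for all v
2: repeat
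3:    μ = w / (total weight)
4:    Z = {u : Pr[u ∈ A] passes the test [γ, 2γ]};  r = Q − |Z|
5:    if r ≤ 0, or Pr[|A \ Z| ≥ r/20] passes the test [1/40, 1/20],
         then return (μ, Z)
6:    put each node of V \ Z in Γ independently with probability 1/r
7:    sample delays and let D = B(Γ)
8:    if μ(D) ≤ 1/(10k) then double w on D
```

**LEMMA 4.6.** *Algorithm 1 executes line 8 at most $7k\log_2n$ times in expectation. For its output, let $A^*$ be the union of $R_1=14/\gamma$ independent copies of $A$. Then:*

*(a) each $u\in Z$ has $\Pr[u\notin A^*]\le e^{-14}$;*

*(b) if $r>0$, then $\Pr[|A^*\setminus Z|\ge2r]\ge0.95$.*

PROOF. Consider an iteration that reaches line 6. The test in line 5 failed, so $\Pr[A\cap\Gamma\ne\emptyset]\le1/20+1/20$. The set $A$ meets $\Gamma$ exactly when a lottery seed lies in $B(\Gamma)$. When $\mu(B(\Gamma))>1/(10k)$, this has probability at least $1-1/e$. Hence $\Pr[\mu(D)>1/(10k)]<0.16$.

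With probability at least $3/4$ we have $|B(O)\setminus Z|\ge r$. So $O$ meets $D$ with probability at least $\frac34(1-1/e)>0.47$. Therefore $\Phi=\sum_{o\in O}\log_2w(o)$, which never decreases, grows by at least $1$ with probability at least $0.3$.

Each execution of line 8 multiplies the total weight by at most $1+1/(10k)$. After $s$ executions, $\Phi\le k\log_2n+0.15s$. Optional stopping gives $0.3\,\mathbb E s\le k\log_2n+0.15\,\mathbb Es$, first for truncated runs and then in the limit. This proves the first claim.

Part (a) holds because $(1-\gamma)^{R_1}\le e^{-14}$. For (b), use only the first $4000$ copies $A_i$, and let $b=\lceil r/20\rceil$. Let $A_i'$ be a $b$-element subset of $A_i\setminus Z$ if there is one, and empty otherwise. Each $A'_i$ is nonempty with probability at least $1/40$. By Chebyshev's inequality, at least $41$ are nonempty except with probability $0.03$.

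A node outside $Z$ lies in $A_j$ with probability below $2\gamma$, so
$$\mathbb E\sum_{i<j}|A_i'\cap A_j'|\le4000^2\gamma b=0.016\,b .$$
Thus this sum is at most $b$ except with probability $0.016$. When both events hold, the union has at least $41b-b\ge2r$ nodes. ∎

### 4.3 Securing the core

Lotteries reach each core node with constant probability, but $O$ may miss almost none of the core. Repeating them until they catch up could cost a factor $\log n$. Algorithm 2 instead samples nodes that are at risk, starting with the most demanding risk threshold. Its input $h$ is a guess for the number of core nodes that $O$ typically misses.

```
Algorithm 2  Risk sampling (input: Z and an integer h ≥ 0)
1: N = ∅
2: for L = J, J−1, ..., 1 do
3:    loop
4:       Z_L = {u ∈ Z : ψ_N(u) passes the test [2^(−L/100), 2^(−L/200)]}
5:       if |Z_L| ≤ 32 · 2^L · h then go to the next L
6:       add a uniformly random node of Z_L to N, with level L
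7:       if |N| = m then abort
8: return N
```

**LEMMA 4.7.** *Suppose that $\Pr[|Z\setminus B(O)|\le h]\ge1/2$. Then Algorithm 2 aborts with probability at most $1/2$, and any returned $N$ satisfies*
$$\Pr\big[|Z\setminus B^{2401}_{4t}(N)|\le1025h\big]\ge1/4 .$$

PROOF. Let $u_i$ be the sampled nodes and $L_i$ their levels. Draw $B(O)$ independently of the run. Let $\mathcal M$ be the event $|Z\setminus B(O)|\le h$, and let $\Sigma=\sum_i2^{L_i}\mathbf 1[u_i\notin B(O)]$.

Fix an outcome of $B(O)$ in $\mathcal M$. Each $u_i$ is uniform among more than $32\cdot2^{L_i}h$ core nodes, so its term in $\Sigma$ has conditional mean at most $1/32$. There are at most $m$ terms. Hence $\Pr[\mathcal M,\ \Sigma\ge m/4]\le1/8$.

Now fix instead a run that aborts. Its nodes satisfy the hypothesis of Lemma 4.5. So $\mathcal M$ and $\Sigma\ge m/4$ both hold with probability at least $1/2+3/4-1=1/4$. Comparing the two bounds, the probability of aborting is at most $1/2$.

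Suppose that $N$ is returned. Let $Y_0=\emptyset$ and $Y_L=\{u\in Z:\psi_N(u)\ge2^{-L/200}\}$. Risks only decrease during the run, so $|Y_L|\le32\cdot2^Lh$. Take $400$ independent 6-fold models, and call a node *reached* if it is within $2t$ of $N$ in one of them. A node of $Z\setminus Y_L$ is unreached with probability at most $4^{-L}$. The expected number of unreached nodes of $Y_J$ is therefore at most
$$\sum_{L=1}^J32\cdot2^Lh\cdot4^{-(L-1)}\le128h .$$
With probability at least $7/8$, there are at most $1024h$ of them.

The set $Z\setminus Y_J$ may be too large for a union bound, so we route through $O$. Take one further copy of the base model, in which $\mathcal M$ holds with probability at least $1/2$. For each $o\in O$ whose ball $B(o)$ in this copy meets $Z\setminus Y_J$, choose a node $\sigma(o)$ in the intersection. All the chosen nodes are reached, except with probability $k4^{-J}\le1/16$. In that case each such ball lies within $2t+t+t$ of $N$, by way of $\sigma(o)$ and $o$. These balls contain all of $(Z\setminus Y_J)\cap B(O)$.

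The three events hold together with probability at least $1/4$. At most $1024h+h$ core nodes are then missed. ∎

### 4.4 Meeting the quota

PROOF OF THEOREM 4.2. Run Algorithm 1, abandoning it after $14k\log_2n$ executions of line 8. It returns with probability at least $1/2$. Try every $h\in\{0,\dots,n\}$. We analyze the case in which $h$ is a median of $|Z\setminus B(O)|$. Run Algorithm 2, which returns $N$ with probability at least $1/2$.

Let $g=r+h$. With probability at least $1/4$, both $|B(O)|\ge Q$ and $|Z\setminus B(O)|\ge h$ hold, and then $|B(O)\setminus Z|\ge g$. If $g>0$, consider the monotone submodular function
$$f(S)=\mathbb E\min\{g,\ |B(S)\setminus Z|\}.$$
We have $f(O)\ge g/4$. Running $k$ greedy steps [18], with marginal gains estimated to within $g/(100k)$, gives a set $S_0$ with
$$f(S_0)\ge(1-1/e)g/4-g/50\ge g/8 .$$
Hence $\Pr[|B(S_0)\setminus Z|\ge g/16]\ge1/16$. If $g\le0$, the same inequality holds for $S_0=\emptyset$.

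Let $S$ be the union of $N$, $S_0$ and the seeds of $R_1$ lotteries, so that $|S|=O(k)$. Give these parts separate copies of the delays, $R_2=2402+R_1$ in total. Consider four events:

1. $N$ misses at most $1025h$ core nodes.
2. $S_0$ reaches at least $g/16$ nodes outside $Z$.
3. At most $h/32$ core nodes are missed by both $N$ and the lotteries.
4. The lotteries reach at least $2r$ nodes outside $Z$.

The first two are independent and hold together with probability at least $1/64$. Given them, the third fails with probability at most $32\cdot1025e^{-14}<0.05$, by Lemma 4.6(a) and Markov's inequality. The fourth fails with probability at most $0.05$. So all four hold with probability at least $1/72$.

In that case $S$ reaches at least $|Z|-h/32$ core nodes. To meet the quota, it needs $r+h/32$ nodes outside $Z$. If $r\ge h/32$, then $2r\ge r+h/32$. If $r<h/32$, then $(r+h)/16\ge r+h/32$. Either way, $|B^{R_2}_{4t}(S)|\ge Q$.

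It follows that with probability at least $1/144$ over the lottery seeds, the fixed set $S$ meets the quota with probability at least $1/144$. In the $200R_2$-fold model, such a set meets it with probability at least $3/4$. Take $C=200R_2$, which also satisfies $|S|\le Ck$.

Repeat the whole procedure $O(n)$ times. Return any candidate for which $\Pr[|B^C_{4t}(S)|\ge Q]$ passes the test $[1/2,3/4]$, and report failure if there is none. The test ensures that a returned set is valid whether or not $O$ exists. ∎

### 4.5 Parameter robustness

For each time scale, PACE plans for the slowest spread under which it can still meet the quota. We index the spread by its rate $\lambda=-\ln(1-p)$. Let $\lambda_-$ be the largest power of two that is at most $1/(10n^3)$. Let $\lambda_+$ be the smallest that is at least $\ln(10n^2)$. Let $\Lambda$ consist of the $O(\log n)$ powers of two from $\lambda_-$ to $\lambda_+$.

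```
Algorithm 3  PACE (input: G, K, Q)
1: for T = 1, 2, 4, ... while KT < n do
2:    for each rate in Λ, run Theorem 4.2 with t = T, k = KT and quota Q
3:    S_T = the set returned at the smallest successful rate (∅ if none)
4: list S_1, S_2, S_4, ..., then the rest of V, skipping repeats
```

PROOF OF THEOREM 4.1. Fix $p$, and let $T$ be the smallest power of two with $T\ge10\,\mathrm{OPT}(p,Q)$. If $KT\ge Q$, every ordering has $\tau_Q\le T$. So assume that $KT<Q$.

Let $O$ be the nodes that an optimal schedule trains in its first $T$ rounds. Training them all at the start can only help. By Markov's inequality, $\Pr[|B^1_T(O)|\ge Q]\ge0.9$. Since $|O|<Q$, this event requires some edge to have delay at most $T$. That has probability at most $n^3\lambda$, so $\lambda>\lambda_-$.

Let $\lambda'$ be the smallest rate in $\Lambda$ that is at least $\lambda$, or $\lambda_+$ if there is none. At rate $\lambda'$, the set $O$ still meets the quota with probability at least $0.9$. In the first case this is monotonicity. In the second, all delays equal $1$ with probability at least $0.9$, and this is the most favorable outcome.

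So $S_T$ was returned at a rate that is at most $\lambda'\le2\lambda$. The $C$-fold model at that rate is no faster than the $2C$-fold model at rate $\lambda$. By (1), in the true process $S_T$ informs $Q$ nodes within $8CT$ rounds with probability at least $1/2$.

All of $S_T$ is trained by round $2CT$. After that, successive blocks of $8CT$ rounds give independent trials. Therefore
$$\mathbb E[\tau_Q]\le2CT+16CT\le360\,C\cdot\mathrm{OPT}(p,Q),$$
which proves (a).

For (b), use the true rate, try every quota, and let $S_T$ be the set returned for the largest successful quota. The same analysis applies.

For (c), replace $\Lambda$ by a geometric grid of ratio $b=1+\lceil\sqrt{\log n}\,\rceil$ that covers $[\lambda_-,\lambda_+]$. It has $O(\log n/\log\log n)$ points. Let $S_T$ be the union, over the grid, of the sets chosen in (b). It is trained within $O(T\log n/\log\log n)$ rounds. Since now $\lambda'\le b\lambda$, each trial takes $O(bT)$ rounds. ∎

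## 5 EXPECTED INFLUENCE WITH ALMOST NO EXTRA SEEDS

PACE uses its additional time for both training and waiting. For the usual objective of expected influence, Lemma 4.4 shows that waiting does nearly all of the work.

**THEOREM 5.1.** *Let $\varepsilon,\eta\in(0,1)$. Given an undirected graph with independent delays, a deadline $t$ and a budget $k\le n$, a randomized algorithm running in time $\mathrm{poly}(n,1/\varepsilon,1/\eta)$ finds $S$ with*
$$|S|\le(1+\varepsilon)k+2\qquad\text{and}\qquad\mathbb E|B^R_{2t}(S)|\ge\max_{|O|\le k}\mathbb E|B(O)|-\eta ,$$
*where $R=O(\varepsilon^{-10})$ does not depend on $n$ or $\eta$.*

By (1), for geometric delays the only costs are these few seeds and a deadline of $2Rt$. For the classical independent cascade, the deadline plays no role, and the edge probabilities grow by a factor of at most $R$.

PROOF. We assume $\varepsilon\le1/10$ and prove the size bound $(1+13\varepsilon)k+2$. Rescaling $\varepsilon$ then gives the theorem. Let $I^*$ be the maximum in the statement.

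For $x\in[0,1]^V$ with $x(V)=k$, let $c_u=\mathbb E\min\{1,x(B(u))\}$. For integral $x$, the sum $\sum_uc_u$ is the expected influence. By Hoeffding's inequality on a fine grid, polynomially many samples approximate this sum uniformly in $x$. A linear program therefore gives $x$ with $\sum_uc_u\ge I^*-\eta/2$. Compute numbers $\varphi_u$ with
$$\eta/(8n)\le\varphi_u-(1-c_u)\le\eta/(4n).$$
We construct a random $S$, in three parts, that misses each $u$ with probability at most $\varphi_u$.

**Nodes with $\varphi_u\le\varepsilon^2$:** Scan these nodes in nondecreasing order of $\varphi_u$. Add $u$ to $N$ if $\psi_N(u)$ passes the test $[\varphi_u^{\varepsilon},\varphi_u^{\varepsilon/2}]$, and include $N$ in $S$. Each such node ends with risk below $\varphi_u^{\varepsilon/2}$. So $\lceil2/\varepsilon\rceil$ independent 6-fold models all miss it with probability at most $\varphi_u$.

Apply Lemma 4.4 to $N$, with $\theta=\varepsilon$ and $L_i=\log_2(1/\varphi_{u_i})$. By (3),
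$$\varphi_{u_i}\ge\mathbb E\big[2^{-|H_i|}(1-x(U_i))_+\big].$$
Hence the middle term on the right of
$$1\le x(U_i)+(1-x(U_i))_+\mathbf 1\big[|H_i|\le L_i/2\big]+2|H_i|/L_i$$
has mean at most $\sqrt{\varphi_{u_i}}\le\varepsilon$. Summing over $i$ gives $(1-5\varepsilon)|N|\le\mathbb E\,x(\bigcup_iU_i)$.

The union of the $U_i$ is stochastically contained in $B^6_t(N)$. Let $V_1$ consist of the nodes $v$ for which $\Pr[v\in B^6_t(N)]$ passes the test $[\varepsilon/2,\varepsilon]$. Then
$$(1-5\varepsilon)|N|\le x(V_1)+\varepsilon k.\tag{4}$$

**The other two parts:** Let $R_0=\lceil4/\varepsilon^4\rceil$ and $\beta=\varepsilon/R_0^2$. Let $P_u$ consist of the $v\notin V_1$ for which $\Pr[v\in B(u)]$ passes the test $[\beta/2,\beta]$. Put $a_u=\min\{1,x(P_u)\}$.

Scan the nodes with $a_u>0$ in nonincreasing order of $a_u$. Make $u$ a *center* if $P_u$ is disjoint from $P_w$ for every earlier center $w$. Include each center $w$ in $S$ with probability $\min\{1,(1+5\varepsilon)a_w\}$. Systematic sampling does this using at most $(1+5\varepsilon)x(V\setminus V_1)+1$ nodes.

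Finally, include $\lceil\varepsilon k\rceil$ independent draws from $x/k$. Together with (4), this gives $|S|\le(1+13\varepsilon)k+2$.

**Nodes with $\varphi_u>\varepsilon^2$:** Put $c=1-\varphi_u$, which we may assume is positive. We must reach $u$ with probability at least $c$. Since $c<1-\varepsilon^2$, we have $-\ln(1-c)\le c/\varepsilon^2$, and so
$$(1-\varepsilon^2c/2)^{R_0}\le(1-c)^2\le1-(1+\varepsilon^2)c.\tag{5}$$
Let $e_u=\Pr[B(u)\cap V_1\ne\emptyset]$ and $b_u=\mathbb E\min\{1,x(B(u)\setminus(V_1\cup P_u))\}$. Since $c\le c_u\le a_u+b_u+e_u$, one of three cases holds.

*Case $e_u\ge\varepsilon c$.* By (5), with probability at least $(1+\varepsilon^2)c$, one of $R_0$ copies puts some $v\in V_1$ within $t$ of $u$. A further $O(\varepsilon^{-1}\log(1/\varepsilon))$ copies put $v$ within $t$ of $N$ with probability at least $1/(1+\varepsilon^2)$.

*Case $a_u\ge(1-2\varepsilon)c$.* There are a center $w$ with $a_w\ge a_u$ and a node $v\in P_u\cap P_w$. This center is included with probability at least $(1+\varepsilon^2)c$. With $O(\beta^{-1}\log(1/\varepsilon))$ copies, $v$ is within $t$ of both $u$ and $w$ with probability at least $1/(1+\varepsilon^2)$.

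*Case $b_u\ge\varepsilon c$.* Take independent copies $D_1,\dots,D_{R_0}$ of $B(u)$. Let $\nu_j$ be the restriction of $x$ to $D_j\setminus(V_1\cup P_u)$, scaled down first to mass at most $1$ and then by the factor $\varepsilon c/b_u$. Its mass $y_j$ lies in $[0,1]$ and has mean $\varepsilon c$.

Let $\xi=\sum_j\nu_j(\bigcup_{i\ne j}D_i)$. Every node in the support of $\nu_j$ lies in another given $D_i$ with probability below $\beta$. Hence $\mathbb E\xi\le R_0^2\beta\varepsilon c=\varepsilon^2c$. Also $x(\bigcup_jD_j)\ge\sum_jy_j-\xi\ge0$. The independent draws therefore miss $\bigcup_jD_j$ with probability at most
$$\mathbb E\,e^{-\varepsilon(\sum_jy_j-\xi)}\le\mathbb E\,e^{-\varepsilon\sum_jy_j}+\mathbb E\xi\le(1-\varepsilon^2c/2)^{R_0}+\varepsilon^2c\le1-c .$$

Every case uses $O(\varepsilon^{-10})$ copies and distance at most $2t$. So the random $S$ has mean influence at least $\sum_u(1-\varphi_u)\ge I^*-3\eta/4$. Influence is at most $n$, so a single draw of $S$ achieves $I^*-7\eta/8$ with probability at least $\eta/(8n)$. Draw polynomially many sets, estimate each to within $\eta/16$, and return the best. ∎

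## 6 LIMITS OF ROBUST SCHEDULING

### 6.1 Knowing neither the parameter nor the quota

Theorem 4.1(c) cannot be improved, even with unlimited computation.

**THEOREM 6.1.** *Let $K=1$. For infinitely many $n$, there is an undirected graph on which every schedule, even a randomized one, has some $p$ and $Q$ with*
$$\mathbb E[\tau_Q]=\Omega(\log n/\log\log n)\cdot\mathrm{OPT}(p,Q).$$

PROOF. Let $M$ be large, $\rho=M^5$ and $k=M^2$. For $j=1,\dots,M$, a *gadget of type $j$* is built from a balanced binary tree with $\rho^{2j}$ nodes. Replace each tree node by a clique of size $\Delta_j=\rho^{M+1-j}$, and join adjacent cliques completely. The gadget has $w_j=\rho^{M+1+j}$ nodes and maximum degree at most $4\Delta_j$.

The graph is the disjoint union of $k$ gadgets of each type. Thus $\log n=\Theta(M\log M)$. Set $p_j=M^2/\Delta_j$ and $Q_j=kw_j$.

We first show that $\mathrm{OPT}(p_j,Q_j)\le2k$. Train one node in each gadget of type $j$, and then all other nodes. Suppose that $i\le\Delta_j/2$ nodes of a seeded clique are informed. The number they inform in that clique in one round is binomial, with mean at least
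$$\min\{\Delta_j,\ iM^2\}/4\ge\max\{i/2,\ M^2/4\}.$$
By a Chernoff bound, the count grows by a factor $5/4$ except with probability $e^{-M^2/32}$. Once half of a clique is informed, each node in it or in an adjacent clique is informed in the next round except with probability $e^{-M^2/2}$. So the quota is met within $k+O(M\log M)$ rounds, except with probability $O(n)e^{-M^2/32}\le1/n$. It is always met within $n$ rounds, which proves the bound.

Now fix any schedule and let $T=\lfloor M^3/10\rfloor$. Some type $j$ receives at most $k/10$ of the first $T$ seeds in expectation, and hence at most $k/2$ with probability at least $4/5$. Take $p=p_j$.

In gadgets of higher type, the maximum degree times the probability that an edge opens by round $T$ is at most $(4\Delta_j/\rho)\,p_jT\le0.4$. Counting paths, each seed there informs fewer than two nodes in expectation. So these gadgets contain fewer than $w_j$ informed nodes with probability at least $19/20$. The gadgets of lower type have at most $2kw_j/\rho\le w_j$ nodes altogether.

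With probability at least $3/4$, at most $(k/2+2)w_j<Q_j$ nodes are informed by round $T$. Hence $\mathbb E[\tau_{Q_j}]\ge3T/4=\Omega(Mk)$. ∎

### 6.2 Directed networks

The following standard reduction, similar to those in [11, 23], shows that the symmetry of ties is essential.

**PROPOSITION 6.2.** *On directed graphs, it is NP-hard to find a schedule within a factor $o(\log n)$ of $\mathrm{OPT}(1,Q)$.*

PROOF. Take a Set Cover instance with $d$ elements and $\mathrm{poly}(d)$ sets. Create a node for each set and $d^2+1$ nodes for each element, with arcs from each set to the copies of its elements. Let $Q=d(d^2+1)$, and try every $K\le d$.

When $K$ is the optimal cover size, $\mathrm{OPT}(1,Q)=1$. A schedule that finishes in $\alpha\le d$ rounds trains at most $\alpha K\le d^2$ nodes. It can meet the quota only if the trained sets cover every element. It therefore gives an $\alpha$-approximate cover, which is NP-hard to find for $\alpha=o(\log d)$ [10]. ∎

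## 7 DISCUSSION AND CONCLUSION

Wilder et al. [21] observed on two networks that a single plan can serve for many values of $p$. We have shown that a version of this holds on every undirected network, once the goal is a fixed quota and the loss is measured in time. The plan can be computed in polynomial time and gives up no coverage. Theorem 6.1 shows that fixing the quota is necessary for a constant factor.

Some execution errors are easy to include. Suppose that each invitation succeeds independently with probability $q$ and may be repeated. Inviting the first $K$ untrained nodes of the list trains its first $s$ entries in at most $s/q$ expected rounds. A competing policy that observes only attendance trains at most $KT$ nodes by round $T$, independently of the transmissions, so averaging supplies the set $O$ of Section 4.5. Theorem 4.1(a) then holds with ratio $O(K/q)$. We do not treat the permanent absences of [21], under which $\tau_Q$ is infinite with positive probability.

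The results are theoretical. PACE needs the whole network, and our unoptimized constant $C$ is about $3\cdot10^{12}$. Obtaining a practical constant is open, as is removing the extra seeds from Theorems 4.2 and 5.1.

## REFERENCES

[1] S. Bessy, A. Bonato, J. Janssen, D. Rautenbach, and E. Roshanbin. 2017. Burning a graph is hard. *Discrete Applied Mathematics* 232.

[2] A. Bonato, J. Janssen, and E. Roshanbin. 2016. How to burn a graph. *Internet Mathematics* 12.

[3] H. Brönnimann and M. T. Goodrich. 1995. Almost optimal set covers in finite VC-dimension. *Discrete & Computational Geometry* 14.

[4] M. Ceccarello, C. Fantozzi, A. Pietracaprina, G. Pucci, and F. Vandin. 2017. Clustering uncertain graphs. *Proceedings of the VLDB Endowment* 11.

[5] D. Chakrabarty, P. Goyal, and R. Krishnaswamy. 2016. The non-uniform k-center problem. In *ICALP*.

[6] M. Charikar, S. Khuller, D. M. Mount, and G. Narasimhan. 2001. Algorithms for facility location problems with outliers. In *SODA*.

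[7] K. L. Clarkson. 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM* 42.

[8] E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour, and M. Yannakakis. 1994. The complexity of multiterminal cuts. *SIAM Journal on Computing* 23.

[9] H. Ding, R. Huang, K. Liu, H. Yu, and Z. Wang. 2023. Randomized greedy algorithms and composable coreset for k-center clustering with outliers. arXiv:2301.02814.

[10] I. Dinur and D. Steurer. 2014. Analytical approach to parallel repetition. In *STOC*.

[11] A. Goyal, F. Bonchi, L. V. S. Lakshmanan, and S. Venkatasubramanian. 2010. Approximation analysis of influence spread in social networks. arXiv:1008.2005.

[12] D. G. Harris, T. Pensyl, A. Srinivasan, and K. Trinh. 2017. A lottery model for center-type problems with outliers. arXiv:1710.00287.

[13] X. He and D. Kempe. 2016. Robust influence maximization. In *KDD*.

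[14] D. Kempe, J. Kleinberg, and É. Tardos. 2003. Maximizing the spread of influence through a social network. In *KDD*.

[15] S. Khanna and B. Lucier. 2014. Influence maximization in undirected networks. In *SODA*.

[16] A. Martinsson. 2023. On the approximability of the burning number. arXiv:2308.04390.

[17] D. Mondal, N. Parthiban, V. Kavitha, and I. Rajasingh. 2020. APX-hardness and approximation for the k-burning number problem. arXiv:2006.14733.

[18] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. 1978. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming* 14.

[19] G. Schoenebeck and B. Tao. 2019. Influence maximization on undirected graphs: Towards closing the (1−1/e) gap. In *EC*.

[20] M. Talagrand. 1995. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS* 81.

[21] B. Wilder, L. Onasch-Vera, J. Hudson, J. Luna, N. Wilson, R. Petering, D. Woo, M. Tambe, and E. Rice. 2018. End-to-end influence maximization in the field. In *AAMAS*.

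[22] B. Wilder, A. Yadav, N. Immorlica, E. Rice, and M. Tambe. 2017. Uncharted but not uninfluenced: Influence maximization with an uncertain network. In *AAMAS*.

[23] P. Zhang, W. Chen, X. Sun, Y. Wang, and J. Zhang. 2014. Minimizing seed set selection with probabilistic coverage guarantee in a social network. In *KDD*. arXiv:1402.5516.
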